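# Full robustness to an unbounded number of outliers in a Bayesian location-scale model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior of a location-scale model with prior $1/\sigma$ when $k\ge2$ distinct observations are fixed and the others, also distinct, tend to $\pm\infty$. The error densities are continuous, positive and symmetric, with $yf(y)$ slowly varying and eventually non-increasing. Earlier theorems for this model fix the number of outliers and bound it in terms of $k$. Here it may grow without bound. We attach to the outliers a total weight $W$ and a clustering index $\kappa$. The posterior is tight if $\limsup(W+\kappa)<k-1$, and it converges in total variation to the posterior of the reduced sample if in addition $W\to0$. For smooth tails the constant $k-1$ is sharp. For smooth tails and outliers drawn uniformly from $[\omega,2\omega]$, breakdown occurs when their number passes $(k-1)\log\omega/\log\{1/(\omega f(\omega))\}$, to first order. In this experiment one explicit density fully rejects any fixed fraction below one of $(k-1)\log\omega/\log\log\omega$ outliers. No continuous positive density does better, except on a sparse set of values of $\omega$.

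**Key words:** Bayesian inference, Breakdown, Conflict resolution, Location-scale model, Outlier, Slowly varying function, Whole robustness.

## 1 Introduction

A Bayesian model with heavy enough tails discards extreme observations on its own. For a location parameter this goes back to De Finetti (1961), Dawid (1973) and O'Hagan (1979). When the scale is also unknown, Student-type tails do not suffice, since each outlier leaves a power of $\sigma$ in the limiting posterior (Andrade and O'Hagan, 2011; Gagnon and Hayashi, 2023). The heavier tails studied by Desgagné (2013) remove this trace, a property called full or whole robustness.

Our starting point is Theorem 1 of Desgagné (n.d.). It concerns the prior $1/\sigma$, L-exponentially varying tails, $k$ fixed observations, and $l$ left and $r$ right outliers diverging at arbitrary rates. It states that the outliers are fully rejected when $k-(l+r)\ge2$; part of its proof is left open. Desgagné (2015) obtained full robustness under $k>\max(l,r)$, for log-regularly varying tails and outliers on linear paths. Regression versions are due to Gagnon, Desgagné and Bédard (2020), Hamura, Irie and Sugasawa (2022) and Gagnon (2025). In all these papers the number of outliers is fixed and is bounded in terms of the number of non-outliers.

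Two papers relax this bound in other models. Hamura, Irie and Sugasawa (2024) allow any fixed number of outliers, with a proper prior, in a mixture whose outlier component does not involve the parameters. Han, Kobayashi and Sugasawa (2026) let the sample size and the outliers grow together in a quantile regression with proper priors. Their non-outliers remain a positive fraction of the sample, and they obtain a contraction rate for a corrected posterior.

We keep the model of Desgagné (n.d.), fix the non-outliers, and let the number of outliers grow, so that their proportion may tend to one. The count of outliers is replaced by the condition $W+\kappa<k-1$, where $W$ adds up their weights and $\kappa$ measures their clustering. For smooth tails this condition is sharp, and it gives the first-order number of randomly placed outliers of a given size that the model can bear. An intermediate regime appears for L-exponential tails of positive index: outliers that would each be rejected alone leave together a factor $\sigma^\lambda$. We also find the best threshold over all continuous positive error densities, up to a sparse set of outlier sizes. We know of no earlier result of these kinds.

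Section 2 defines the weight of an outlier, and Section 3 sets up the model. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 applies them to three families of densities.

## 2 Slowly varying tails and the weight of an outlier

**Definition 1.** *A density $f$ on $\mathbb R$ belongs to the class $\mathcal S$ if it is continuous, positive and symmetric about $0$, and if $yf(y)$ is non-increasing for large $y$ and slowly varying at $\infty$.*

This class contains the densities of Theorem 1 of Desgagné (n.d.), by Proposition 4 of that paper, and those of Desgagné (2015). For $f\in\mathcal S$, define $\psi$ on $[0,\infty)$ by

$$f(y)=|y|^{-1}e^{-\psi(\log|y|)},\qquad |y|\ge1. \tag{1}$$

The function $\psi$ is continuous and eventually non-decreasing. Slow variation gives $\psi(t+1)-\psi(t)\to0$. Since $e^{-\psi}$ is integrable, $\psi(t)\to\infty$.

**Definition 2.** *The weight of an observation of absolute value $e^t$ is*

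$$w(t)=\sup_{u\ge0}\frac{|\psi(u)-\psi(t)|}{1+|u-t|}.$$

Thus raising the scale from $1$ to $\sigma\le e^t$, at location $0$, multiplies the likelihood of this observation by at most $(e\sigma)^{w(t)}$.

The next definition is a von Mises-type condition, as in the theory of regular variation.

**Definition 3.** *A density $f\in\mathcal S$ is smooth with index $\gamma\in[0,1)$ if $\psi$ is continuously differentiable for large $t$ and $t\psi'(t)/\psi(t)\to\gamma$.*

**Proposition 1.** *Let $f\in\mathcal S$ and $t\to\infty$.*

i) *We have $w(t)\to0$, $tw(t)\to\infty$ and $\psi(t)=o(t)$.*

ii) *If $f$ is smooth with index $\gamma$, then $w(t)\sim\psi(t)/t$ and, uniformly for bounded $s$,*

$$\psi(t+s)-\psi(t)=(\gamma s+o(1))\,w(t).$$

*Proof.* i) Given $\eta>0$, choose $u_0$ beyond which $\psi$ is non-decreasing and $\psi(u+1)-\psi(u)\le\eta$. Then $|\psi(u)-\psi(t)|\le\eta(1+|u-t|)$ for $u,t\ge u_0$. For $u<u_0<t$ the same bound holds up to an additive constant, while $1+|u-t|\ge t-u_0$. Hence $\limsup w\le\eta$. Taking $u=0$ gives $(1+t)w(t)\ge\psi(t)-\psi(0)$, which proves the other two claims.

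ii) Beyond some $u_0$, $\psi(u)$ is non-decreasing and $\psi(u)/u$ is non-increasing. Therefore

$$|\psi(u)-\psi(t)|\le|u-t|\,\psi(t)/t,\qquad u,t\ge u_0.$$

For $u<u_0$, the quotient in Definition 2 is at most $(\psi(t)+C)/(t-u_0)$. With the lower bound from $u=0$, this gives $w(t)\sim\psi(t)/t$. The display also shows that $\psi(t+s)\sim\psi(t)$ uniformly for bounded $s$. Hence $\psi'(t+s)=(\gamma+o(1))\psi(t)/t$, and we integrate. □

As in McCullagh's (1992) treatment of the Cauchy model, we identify $(\mu,\sigma)$ with the complex number $z=\mu+\sigma\sqrt{-1}$. Thus $|x-z|^2=(x-\mu)^2+\sigma^2$.

**Proposition 2.** *Let $\mathcal F\subset\mathcal S$ be finite. There is a bounded non-increasing function $G$ on $(0,\infty)$ such that $\int_1^\infty G(v)\,dv/v<\infty$ and $G(v)\log v$ is bounded on $[1,\infty)$, and for each $\eta>0$ there is $c_\eta>0$, such that*

$$\frac{c_\eta}{|x-z|}\Big(\frac{\sigma}{|x-z|}\Big)^{\eta}\le\frac1\sigma f\Big(\frac{x-\mu}\sigma\Big)\le\frac1{|x-z|}\,G\Big(\frac{|x-z|}\sigma\Big) \tag{2}$$

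*for all $f\in\mathcal F$, $x,\mu\in\mathbb R$ and $\sigma>0$.*

*Proof.* Put $y=(x-\mu)/\sigma$ and $v=\sqrt{1+y^2}$. Then (2) reads $c_\eta v^{-\eta}\le vf(y)\le G(v)$. The lower bound follows from positivity, continuity and $\psi(t)=o(t)$. For the upper bound, take

$$G(v)=\max_{f\in\mathcal F}\,\sup\big\{\sqrt{1+y^2}\,f(y):\ \sqrt{1+y^2}\ge v\big\}.$$

For large $v$, monotonicity of the tails gives $G(v)\le v\sum_{f\in\mathcal F}f(v/2)$, so the integral is finite. Finally, $G(v)\log v\le\int_1^vG(u)\,du/u$. □

## 3 Context

The model is the following.

i) Given $(\mu,\sigma)$, the observations $x_1,\dots,x_n$ are independent, with densities

$$p_i=p_i(\mu,\sigma)=\sigma^{-1}f_i((x_i-\mu)/\sigma).$$

The $f_i$ belong to a fixed finite set $\mathcal F\subset\mathcal S$.

ii) The prior density of $(\mu,\sigma)$ is $1/\sigma$.

The indices are split into a set $K$ of $k\ge2$ non-outliers and a set $O$ of $q=n-k\ge1$ outliers. Of the outliers, $l$ are negative and $r$ are positive. We assume that

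$$|x_i|\le B\quad(i\in K),\qquad |x_j|\ge\omega\quad(j\in O),$$

and that all observations are distinct. Limits are taken along a sequence of samples with $\omega\to\infty$. Except in Theorem 4, the non-outliers and their densities are fixed. The number of outliers, their positions and their densities may vary along the sequence.

Write $\mathbf x_n$ for the whole sample, $\mathbf x_k$ for the non-outliers, and $m(\cdot)$ for the marginal densities. Following Desgagné (n.d.), we normalize the likelihood of each outlier by $f_j(x_j)$. Put

$$g=\frac1\sigma\prod_{i\in K}p_i,\qquad R=\prod_{j\in O}\frac{p_j}{f_j(x_j)},\qquad M=\int gR,$$

where unmarked integrals are over $\mathbb R\times(0,\infty)$ with respect to $d\mu\,d\sigma$. Then

$$\pi(\mu,\sigma\mid\mathbf x_k)=\frac g{m(\mathbf x_k)},\qquad\pi(\mu,\sigma\mid\mathbf x_n)=\frac{gR}M,\qquad m(\mathbf x_n)=M\prod_{j\in O}f_j(x_j). \tag{3}$$

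**Proposition 3.**

i) *For distinct observations, both posteriors are proper.*

ii) *If two observations were equal, we would have $m(\mathbf x_n)=\infty$.*

iii) *For every sample of distinct observations, $\sigma\pi(x_1,\sigma\mid\mathbf x_n)\to\infty$ as $\sigma\to0$.*

*Proof.* i) Let $d$ be the smallest gap between non-outliers. All of them, except possibly the one nearest to $\mu$, are at distance at least $d/2$ from $\mu$. By (2),

$$g\le C\sigma^{-1}G\Big(\frac d{2\sigma}\Big)\sum_{i\in K}p_i. \tag{4}$$

Each $p_i$ integrates to one in $\mu$, so $g$ is integrable on $\{\sigma\le1\}$. On $\{\sigma\ge1\}$ use $g\le C\sigma^{-k}p_i$ for one $i\in K$. The same argument applies to the whole sample.

ii) Let $x_1=x_2$ and $\eta<1/n$. On $\{|\mu-x_1|\le\sigma\le1\}$ we have $p_1p_2\ge c\sigma^{-2}$, and $p_i\ge c\sigma^\eta$ for the other indices by (2). Thus $m(\mathbf x_n)\ge c\int_0^1\sigma^{-2+n\eta}d\sigma=\infty$.

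iii) In the same way, $\sigma\pi(x_1,\sigma\mid\mathbf x_n)\ge c\sigma^{-1+n\eta}$ for $\sigma\le1$. □

Impropriety caused by ties is known for Student models (Fernández and Steel, 1999). Proposition 3 forces two corrections to the theorem of Desgagné (n.d.). Some condition on the spacing of the observations is needed. Also, its result c), the vanishing of $\sigma\pi(\mu,\sigma\mid\mathbf x_n)$ as $|\mu|+|\log\sigma|\to\infty$, fails as stated. We will prove it with $\sigma^2$ in place of $\sigma$.

For $j\in O$, let $t_j=\log|x_j|$, let $\psi_j$ be the function (1) for $f_j$, and let $w_j$ be the weight of $x_j$ under $f_j$. The *total weight* and the *clustering index* of the outliers are

$$W=\sum_{j\in O}w_j,\qquad\kappa=\max\Big\{0,\ \max_{j\in O}\frac1{t_j}\sum_{i\in O\setminus\{j\}}\log\frac{|x_i|}{|x_i-x_j|}\Big\}.$$

For example, a single block of $h$ outliers moving rigidly to infinity has $W\to0$ and $\kappa\to h-1$. If the densities in $\mathcal F$ are smooth and $f_j$ has index $\gamma_j$, we also put $\Lambda=\sum_{j\in O}\gamma_jw_j$.

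We say that the posterior *breaks down* if its probability of every compact subset of $\mathbb R\times(0,\infty)$ tends to $0$.

## 4 Resolution of conflicts

The main theorem puts no direct bound on the number of outliers.

**Theorem 1.** *Suppose that*

i) $\beta:=\limsup(W+\kappa)<k-1$.

*Then the posteriors $\pi(\cdot\mid\mathbf x_n)$ are tight. Suppose in addition that*

ii) *either $W\to0$, in which case we set $\lambda=0$, or the densities in $\mathcal F$ are smooth and $\Lambda\to\lambda$.*

*Then $Z_\lambda=\mathrm E[\sigma^\lambda\mid\mathbf x_k]$ is finite. With $\pi_\lambda(\mu,\sigma)=\sigma^\lambda\pi(\mu,\sigma\mid\mathbf x_k)/Z_\lambda$, the following hold.*

a) $m(\mathbf x_n)\sim Z_\lambda\,m(\mathbf x_k)\prod_{j\in O}f_j(x_j)$.

b) $\pi(\mu,\sigma\mid\mathbf x_n)/\pi_\lambda(\mu,\sigma)\to1$ *uniformly on compact sets.*

c) $\sigma^2\pi(\mu,\sigma\mid\mathbf x_n)\to0$ *when $\omega\to\infty$ and $|\mu|+|\log\sigma|\to\infty$, at any relative rates.*

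d) $\int(1+|z|)^\nu\,|\pi(\mu,\sigma\mid\mathbf x_n)-\pi_\lambda(\mu,\sigma)|\to0$ *for $0\le\nu<k-1-\beta$.*

When $\lambda=0$, the limit is the posterior of the reduced sample. Result d) gives convergence in total variation, and convergence of the posterior means when $\beta<k-2$. The proof shows that a) and d) also hold for any nonzero prior $\pi$ with $\sigma\pi(\mu,\sigma)$ bounded.

**Corollary 1.** *Suppose that $\max(l,r)<k$ and that the distances between outliers are bounded away from $0$. Then a) to d) hold with $\lambda=0$, whatever the rates at which the outliers diverge.*

*Proof.* The number of outliers is bounded, so $W\to0$ by Proposition 1. If $x_i$ and $x_j$ have opposite signs, then $|x_i|/|x_i-x_j|<1$. Otherwise this ratio is at most $1+C|x_j|$. Hence $\beta\le\max(l,r)-1<k-1$. □

Corollary 1 contains the corrected theorem of Desgagné (n.d.). With the remark on priors, it also recovers the convergence theorem of Desgagné (2015) for distinct observations.

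The next theorem shows that the conditions are sharp.

**Theorem 2.**

a) *Let $\mathcal F=\{f\}$ with $f$ smooth, and let $a,b\ge0$ with $a+b\ge k-1$. There is a sequence of samples with $W\to a$ and $\kappa\to b$ along which the posterior breaks down.*

b) *Suppose that $W\to0$ and that, for some constant $A\ge0$, we have $|x_i-x_j|\ge|x_j|^{-A}$ for all distinct $i,j\in O$. If $\liminf\kappa>k-1$, the posterior breaks down.*

c) *Suppose that the densities in $\mathcal F$ are smooth with positive indices. If the posterior converges in law to $\pi(\cdot\mid\mathbf x_k)$, then $W\to0$.*

So, for a smooth density, all sequences with $(W,\kappa)\to(a,b)$ have tight posteriors if and only if $a+b<k-1$. For positive indices and gaps as in b), full robustness is characterized for each individual sequence, apart from a boundary case. The conditions $W\to0$ and $\limsup\kappa<k-1$ are sufficient, and the conditions $W\to0$ and $\limsup\kappa\le k-1$ are necessary.

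We now count how many outliers of a common size the model can bear.

**Theorem 3.** *Let all observations have the same density $f$, and let the outliers be drawn independently and uniformly from $[\omega,2\omega]$.*

a) *Let $f\in\mathcal S$ be smooth with index $\gamma$. Put*

$$q^*=\frac{(k-1)\log\omega}{\log\{1/(\omega f(\omega))\}},$$

*and suppose that $q/q^*\to\tau\in[0,\infty]$. If $\tau<1$, the total variation distance between the posterior and $\pi_\lambda$, with $\lambda=\gamma\tau(k-1)$, tends to $0$ in probability. If $\tau>1$, the posterior breaks down, and it does so for every placement of the outliers in $[\omega,2\omega]$.*

b) *Let $f$ be any continuous positive density, not necessarily in $\mathcal S$. There is a set $\mathcal E\subset[3,\infty)$, depending only on $f$, with $\int_{\mathcal E}dt/t<\infty$ and the following property. If $\log\omega\notin\mathcal E$ and, for some fixed $\eta>0$,*

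$$q\ge(1+\eta)\,\frac{(k-1)\log\omega}{\log\log\omega},$$

*then the posterior probability of every compact set tends to $0$ in probability. (This probability is read as $0$ if $m(\mathbf x_n)=\infty$.)*

Section 7 gives a density that attains the bound in b). Finally, the condition on $W+\kappa$ gives a finite-sample bound that is uniform in both $k$ and $q$.

**Theorem 4.** *Let $0<\eta<1$. There are constants $C$ and $\omega_0$, depending only on $\mathcal F$, $B$ and $\eta$, such that every sample with $k\ge2$, $\omega\ge\omega_0$ and $W+\kappa\le(1-\eta)(k-1)$ satisfies*

$$\Pr(|z|\ge L\mid\mathbf x_n)\le\big(CL^{-\eta/2}\big)^{k-1},\qquad L>0.$$

## 5 Proof of Theorem 1

From now on, $C$ and $c$ denote positive constants that may change from line to line. They never depend on the number or the positions of the outliers. We take $\omega\ge e$ so large that the function $\psi$ of each $f\in\mathcal F$ is non-decreasing on $[\log\omega,\infty)$.

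Put $\varepsilon=\sum_{j\in O}1/t_j$. Since $tw(t)\to\infty$, there is a function $\theta$, depending only on $\mathcal F$, such that

$$\varepsilon\le\theta(\omega)W,\qquad\theta(\omega)\to0. \tag{5}$$

We will also use the elementary inequality

$$y/x\le\log y/\log x,\qquad e\le y\le x. \tag{6}$$

### 5.1 Three lemmas

A bound that loses a constant factor for each outlier is useless when $q$ is unbounded. In Lemma 1 such a factor is paid only for the outliers that are not much larger than $|z|$, and (5) controls their number.

**Lemma 1.** *Let $\rho\ge\max(2|z|,e)$ and $J=\{j\in O:|x_j|\le\rho\}$. Then $|J|\le\varepsilon\log\rho$ and, with $C$ depending only on $\mathcal F$,*

$$R\le e^W\rho^{W+C\varepsilon}\prod_{j\in J}\frac{|x_j|}{|x_j-z|}, \tag{7}$$

$$R\le e^W\rho^{W+\kappa+C\varepsilon}\Big(1+\sum_{j\in J}\frac\rho{|x_j-z|}\Big). \tag{8}$$

*Proof.* For $j\in J$ we have $1\le(\log\rho)/t_j$, which gives the bound on $|J|$.

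Let $j\in O\setminus J$. Then $|x_j-\mu|\ge|x_j|/2$ and $\sigma\le\rho/2$. Hence $u=\log(|x_j-\mu|/\sigma)$ satisfies $u\ge t_j-\log\rho>0$. By (1),

$$\frac{p_j}{f_j(x_j)}=\frac{|x_j|}{|x_j-\mu|}\,e^{\psi_j(t_j)-\psi_j(u)}. \tag{9}$$

By (6), the first factor is at most $(1-\rho/(2|x_j|))^{-1}\le e^{\rho/|x_j|}\le\rho^{1/t_j}$. The exponent in (9) is at most $0$ if $u\ge t_j$, and at most $w_j(1+\log\rho)$ otherwise. Thus

$$p_j/f_j(x_j)\le(e\rho)^{w_j}\rho^{1/t_j}.$$

Let $j\in J$. By (2), $p_j\le C/|x_j-z|$. Moreover $1/f_j(x_j)=|x_j|e^{\psi_j(t_j)}$ and $\psi_j(t_j)\le\psi_j(0)+w_j(1+\log\rho)$. Since $e\le\rho^{1/t_j}$,

$$\frac{p_j}{f_j(x_j)}\le(e\rho)^{w_j}\rho^{C/t_j}\,\frac{|x_j|}{|x_j-z|}.$$

Multiplying these bounds over $j\in O$ proves (7).

If $J$ is empty, (8) follows. Otherwise, the partial fraction expansion of $\prod_{j\in J}(z-x_j)^{-1}$ gives

$$\prod_{j\in J}\frac{|x_j|}{|x_j-z|}\le\sum_{j\in J}\frac{|x_j|}{|x_j-z|}\prod_{i\in J\setminus\{j\}}\frac{|x_i|}{|x_i-x_j|}.$$

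By the definition of $\kappa$ and by (6), the last product is at most

$$|x_j|^\kappa\prod_{i\in O\setminus J}\Big(1+\frac{|x_j|}{|x_i|}\Big)\le|x_j|^\kappa\exp\Big(\sum_{i\in O}\frac{t_j}{t_i}\Big)\le\rho^{\kappa+\varepsilon}.$$

This proves (8). □

**Lemma 2.** *Let $\rho\ge\max(8B,e)$ and $S_\rho=\{\rho/4\le|z|\le\rho/2\}$. With $C$ depending only on $\mathcal F$,*

$$\int_{S_\rho}gR+\sup_{S_\rho}\sigma^2gR\le C^ke^W\rho^{W+\kappa+C\varepsilon-(k-1)}.$$

*Proof.* On $S_\rho$ we have $|x_i-z|\ge\rho/8$ for $i\in K$. We apply (2), keep two of the factors $G$, and bound the others by a constant. This gives

$$g\le C^k\sigma^{-1}\rho^{-k}\,G\Big(\frac\rho{8\sigma}\Big)^2.$$

The set $S_\rho$ lies in $\{|\mu|\le\rho,\ \sigma\le\rho\}$. For $j\in J$ and $\sigma\le\rho$,

$$\int_{-\rho}^\rho\frac{d\mu}{|x_j-z|}\le2\int_0^{2\rho}\frac{dy}{\max(y,\sigma)}=2\Big(1+\log\frac{2\rho}\sigma\Big).$$

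Using (8) and substituting $v=\rho/\sigma$, we obtain

$$\int_{S_\rho}gR\le C^ke^W\rho^{W+\kappa+C\varepsilon-k}\,\rho\,(1+|J|)\int_1^\infty G(v/8)^2(1+\log2v)\,\frac{dv}v.$$

The last integral is finite by Proposition 2, and $1+|J|\le1+\varepsilon\log\rho\le\rho^\varepsilon$.

For the supremum, use (8) and the same bound on $g$. Since $\sigma\le\rho$ and $\sigma\le|x_j-z|$, we have $\sigma\big(1+\sum_{j\in J}\rho/|x_j-z|\big)\le\rho(1+|J|)$, and the claim follows. □

**Lemma 3.** *Uniformly on each compact subset of $\mathbb R\times(0,\infty)$, we have $\log R=O(W)$ as $\omega\to\infty$. If the densities in $\mathcal F$ are smooth, then*

$$\log R=\Lambda\log\sigma+o(W).$$

*These estimates are uniform in the outliers and do not require $W$ to be bounded.*

*Proof.* For large $\omega$, formula (9) applies to every outlier on the compact set. With $s_j=\log|1-\mu/x_j|-\log\sigma$,

$$\log R=-\sum_{j\in O}\log|1-\mu/x_j|+\sum_{j\in O}\{\psi_j(t_j)-\psi_j(t_j+s_j)\}.$$

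The first sum is $O(\sum_j1/|x_j|)=O(\varepsilon)$, which is $o(W)$ by (5). Also $s_j=-\log\sigma+o(1)$ uniformly in $j$. The second sum is therefore $O(W)$ by Definition 2. In the smooth case it equals $\Lambda\log\sigma+o(W)$ by Proposition 1 ii). □

### 5.2 Proof of tightness

By condition i), $W$ is bounded, so $\varepsilon\to0$ by (5). Fix $0\le\nu<k-1-\beta$ and put $\eta=(k-1-\beta-\nu)/2$. For large $\omega$, the exponent of $\rho$ in Lemma 2 is at most $-\nu-\eta$.

Let $L\ge L_0:=\max(2B,1)$. The sets $S_\rho$ with $\rho=4L,8L,16L,\dots$ cover $\{|z|\ge L\}$. Summing over them gives

$$\int_{|z|\ge L}(1+|z|)^\nu gR+\sup_{|z|\ge L}\sigma^2gR\le CL^{-\eta}. \tag{10}$$

For fixed $L$ and large $\omega$, inequality (7) with $\rho=\max(2L,e)$ has $J=\emptyset$. Hence

$$\sup_{|z|\le L}R\le C_L. \tag{11}$$

By Lemma 3, $R\ge c$ on a fixed compact box, so $M\ge c$. Since $g$ is integrable, tightness follows from (3), (10) and (11).

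### 5.3 Proofs of results a), b) and d)

By condition ii) and Lemma 3, $R\to\sigma^\lambda$ uniformly on compact sets. By Fatou's lemma, the integral bound in (10) also holds with $\sigma^\lambda$ in place of $R$. In particular $Z_\lambda<\infty$.

On $\{|z|\le L\}$ we apply dominated convergence, using (11). Letting $L\to\infty$ afterwards gives

$$\int(1+|z|)^\nu\,g\,|R-\sigma^\lambda|\to0. \tag{12}$$

Thus $M\to Z_\lambda m(\mathbf x_k)>0$. In view of (3), this is result a). Result b) follows from a) and the locally uniform convergence of $R$. Result d) follows from a) and (12).

For a prior $\pi$ with $\sigma\pi$ bounded, multiply the integrand in (12) by $\sigma\pi$ and conclude in the same way.

### 5.4 Proof of result c)

By (10) and $M\ge c$, we have $\sigma^2\pi(\mu,\sigma\mid\mathbf x_n)\le CL^{-\eta}$ on $\{|z|\ge L\}$. On $\{|z|\le L\}$, inequalities (4) and (11), together with $p_i\le C/\sigma$, give

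$$\sigma^2\pi(\mu,\sigma\mid\mathbf x_n)\le C_L\,G\Big(\frac d{2\sigma}\Big).$$

The right side tends to $0$ as $\sigma\to0$, which is the only way for $|\mu|+|\log\sigma|$ to diverge in this region. Since $L$ is arbitrary, result c) follows. □

## 6 Proofs of Theorems 2, 3 and 4

For a compact set $\mathcal C$ and large $\omega$, Lemma 3 gives

$$\Pr(\mathcal C\mid\mathbf x_n)\le Ce^{CW}/M. \tag{13}$$

When $W$ is bounded, breakdown therefore follows from $M\to\infty$.

**Lemma 4.** *Let all observations have density $f\in\mathcal S$, and let the outliers lie in $[\omega,\omega+D]$ with $0<D\le\omega$. For large $\omega$,*

$$M\ge c^n\,\omega^{1-k}(\omega/D)^{q-k-1}e^{q\psi(\log\omega)}. \tag{14}$$

*If $D=\omega$ and $f$ is any continuous positive density, then $m(\mathbf x_n)\ge c^n\omega^{1-n}$.*

*Proof.* The box $[\omega,\omega+D]\times[D,2D]$ has prior mass $D\log2$. On it, $p_j\ge c/D$ for $j\in O$. For $i\in K$ we have $|x_i-z|\le5\omega$, so (2) with $\eta=1$ gives $p_i\ge cD/\omega^2$. Hence

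$$m(\mathbf x_n)\ge c^nD^{1-q}(D/\omega^2)^k.$$

Since $1/f(x_j)\ge\omega e^{\psi(\log\omega)}$, this yields (14). If $D=\omega$, all the ratios $|x_i-\mu|/\sigma$ are at most $3$ on the box, and only $\min_{[-3,3]}f>0$ is needed. □

### 6.1 Proof of Theorem 2

**Result a).** Suppose first that $a>0$ and $a+b>k-1$. With $t=\log\omega$, put

$$q=\lfloor at/\psi(t)\rfloor,\qquad s=b\psi(t)/a,\qquad D=\omega e^{-s}.$$

Take the outliers $x_j=\omega+jD/q$ for $j=1,\dots,q$. We have $q\to\infty$, $q=o(t)$, $s=o(t)$ and $qs=bt+o(t)$. By Proposition 1 ii), $W\sim q\psi(t)/t\to a$.

Next,

$$\sum_{i\ne j}\log\frac{x_i}{|x_i-x_j|}=\sum_{i\ne j}\log\frac{x_i}\omega+(q-1)s+\log\frac{q^{q-1}}{(j-1)!\,(q-j)!}.$$

The last fraction equals $\binom{q-1}{j-1}q^q/q!$, which lies in $[1,(2e)^q]$. The whole expression is therefore $bt+o(t)$, uniformly in $j$, and $\kappa\to b$. By (14),

$$\log M\ge\{a+b-(k-1)+o(1)\}\,t\to\infty.$$

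For general $(a,b)$ with $a+b\ge k-1$, apply this construction to $(a+1/h,b)$ for each integer $h\ge1$. Select from it a sample with $\omega\ge h$, $M\ge h$, $|W-a|\le2/h$ and $|\kappa-b|\le1/h$. The selected samples form the required sequence, by (13).

**Result b).** Let $j$ attain the maximum in the definition of $\kappa$. Put $t=t_j$ and

$$D=\tfrac12\min\Big\{|x_j|,\ \min_{i\in O\setminus\{j\}}|x_i-x_j|\Big\},$$

so that $|x_j|^{-A}/2\le D\le|x_j|/2$. We bound $gR$ from below on the box $|\mu-x_j|\le D$, $D/2\le\sigma\le D$. This box has prior mass $2D\log2$.

Let $i\in O\setminus\{j\}$ and $u=\log(|x_i-\mu|/\sigma)$. Then $u\ge0$, and we claim that $|u-t_i|\le Ct$. If $|x_i|\le3|x_j|$, both $u$ and $t_i$ lie in $[0,Ct]$. Otherwise $|\mu|\le|x_i|/2$, and $|u-t_i|\le\log2+|\log\sigma|\le Ct$.

We also have $D/|x_i-x_j|\le t/t_i$. Indeed, if $|x_i|\le2|x_j|$, the left side is at most $1/2\le t/t_i$. Otherwise it is at most $|x_j|/|x_i|$, and (6) applies. It follows that $|x_i-\mu|\le|x_i-x_j|e^{t/t_i}$. By (9) and Definition 2,

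$$\prod_{i\in O\setminus\{j\}}\frac{p_i}{f_i(x_i)}\ge|x_j|^{-CW-\varepsilon}\prod_{i\in O\setminus\{j\}}\frac{|x_i|}{|x_i-x_j|}=|x_j|^{\kappa-o(1)}.$$

For the outlier $j$ itself, $p_j/f_j(x_j)\ge c|x_j|/D$. For $i\in K$ we have $|x_i-z|\le3|x_j|$, so (2) gives $p_i\ge c\,|x_j|^{-1-\eta(A+1)}$ for any fixed $\eta>0$. Altogether,

$$M\ge c\,|x_j|^{\kappa-(k-1)-k\eta(A+1)-o(1)}.$$

This tends to infinity if $\eta$ is small enough.

**Result c).** Suppose that $W\ge c$ along a subsequence. Let $Q_1=[0,1]\times[1,2]$ and $Q_2=[0,1]\times[4,5]$. Since the indices are positive, $\Lambda\ge cW$. By Lemma 3, along the subsequence and for large $\omega$,

$$\min_{Q_2}\log R-\max_{Q_1}\log R\ge\Lambda\log2-o(W)\ge c'>0.$$

The posterior odds of $Q_2$ against $Q_1$ are then at least $e^{c'}$ times their value given $\mathbf x_k$. This contradicts convergence in law. □

### 6.2 Proof of Theorem 3

Put $t=\log\omega$.

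**Result a).** Here $q^*=(k-1)t/\psi(t)$. By Proposition 1 ii), $W\sim q\psi(t)/t$ uniformly over placements in $[\omega,2\omega]$.

Let $\tau<1$. Then $W\to\tau(k-1)$, $\Lambda\to\gamma\tau(k-1)$ and $q=o(t)$. For distinct outliers $i$ and $j$,

$$\mathrm E\Big[\Big(\frac{x_i}{|x_i-x_j|}\Big)^{1/2}\,\Big|\,x_j\Big]\le\sqrt2\int_{-1/2}^{1/2}|y|^{-1/2}dy=4.$$

Independence, Markov's inequality and a union bound over $j$ give, for every $\eta>0$,

$$\Pr(\kappa>\eta)\le q\,4^q\,\omega^{-\eta/2}\to0.$$

Hence there are numbers $\eta_\omega\to0$ with $\Pr(\kappa\le\eta_\omega)\to1$. Theorem 1 applies to every sequence of samples with $\kappa\le\eta_\omega$, which proves the convergence in probability.

Let $\tau>1$. By (13) and by (14) with $D=\omega$,

$$\log\Pr(\mathcal C\mid\mathbf x_n)\le(k-1)t-q\psi(t)+C(n+W)=(k-1)t-(1-o(1))\,q\psi(t).$$

The right side tends to $-\infty$.

**Result b).** For $t\ge3$, put $H(t)=\int_{e^t/t}^{te^t}f(y)\,dy$. We first show that

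$$\int_3^\infty\frac{H(t)}{\log t}\,dt\le4. \tag{15}$$

Fix $y>0$ and let $v=\log y$. If $t\ge3$ and $|t-v|\le\log t$, then $t\le2v\le3t$, because $\log t\le t/2$. Hence $|t-v|\le\log2v\le2\log t$. These values of $t$ form a set of length at most $2\log2v$, on which $1/\log t\le2/\log2v$. Fubini's theorem gives (15).

Let $\mathcal E=\{t\ge3:H(t)>(\log t)/t\}$. By (15), $\int_{\mathcal E}dt/t\le4$.

Fix a compact set $\mathcal C$. For large $\omega$ and all $(\mu,\sigma)\in\mathcal C$, averaging over the outlier $x_j$ gives

$$\mathrm E\,p_j=\frac1\omega\int_{(\omega-\mu)/\sigma}^{(2\omega-\mu)/\sigma}f(y)\,dy\le\frac{H(t)}\omega.$$

By independence, the expectation of $\int_{\mathcal C}g\prod_{j\in O}p_j$ is at most $C(H(t)/\omega)^q$. By Lemma 4, $m(\mathbf x_n)\ge c^n\omega^{1-n}$. For $t\notin\mathcal E$ we obtain

$$\mathrm E\,\Pr(\mathcal C\mid\mathbf x_n)\le C\omega^{k-1}\Big(\frac{H(t)}c\Big)^q\le C\exp\{(k-1)t-q(\log t-\log\log t-C)\}.$$

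This tends to $0$ when $q\ge(1+\eta)(k-1)t/\log t$. □

### 6.3 Proof of Theorem 4

Here all constants depend only on $\mathcal F$, $B$ and $\eta$. We have $W\le k-1$, so $\varepsilon\le\theta(\omega)(k-1)$ by (5). For $\omega\ge\omega_0$, the exponent of $\rho$ in Lemma 2 is therefore at most $-\eta(k-1)/2$. Summing as in Section 5.2,

$$\int_{|z|\ge L}gR\le C^kL^{-\eta(k-1)/2},\qquad L\ge L_0.$$

On $[0,1]\times[1,2]$ we have $g\ge c^k$, and $R\ge e^{-CW}\ge e^{-Ck}$ by Lemma 3. Thus $M\ge c^k$. Since $k\le2(k-1)$, the bound follows for $L\ge L_0$. After enlarging $C$, it is trivial for $L<L_0$. □

## 7 Three families of densities

In this section all observations have the same density $f\in\mathcal S$. Statements involving $q^*$ refer to the uniformly drawn outliers of Theorem 3.

**Log-Pareto tails.** Suppose that $yf(y)$ is proportional to $(\log y)^{-\alpha}$ for large $y$, with $\alpha>1$. This covers the log-Pareto-tailed normal density of Desgagné (2015). The density is smooth with index $0$, and

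$$W\sim\alpha\sum_{j\in O}\frac{\log\log|x_j|}{\log|x_j|},\qquad q^*\sim\frac{(k-1)\log\omega}{\alpha\log\log\omega}.$$

The outliers are fully rejected for $\tau<1$, and the posterior breaks down for $\tau>1$.

**L-exponential tails.** Suppose that $yf(y)$ is proportional to $e^{-\delta(\log y)^\gamma}(\log y)^{-\alpha}$ for large $y$, with $0<\gamma<1$ and $\delta>0$. These are tails of the log-GEP type of Desgagné (n.d.). The density is smooth with index $\gamma$, and

$$W\sim\delta\sum_{j\in O}(\log|x_j|)^{\gamma-1},\qquad q^*\sim\frac{k-1}\delta(\log\omega)^{1-\gamma}.$$

There are now three regimes.

- If $\tau=0$, the outliers are fully rejected.
- If $0<\tau<1$, they leave the factor $\sigma^{\gamma\tau(k-1)}$, of the same form as the trace left under Student tails.
- If $\tau>1$, the posterior breaks down.

**A density with the best threshold.** Let

$$f(y)=\frac1{2v\,\log v\,(\log\log v)^2},\qquad v=|y|+e^e.$$

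This is a probability density with $\psi(t)\sim\log t$ and $\psi'(t)\sim1/t$. It therefore belongs to $\mathcal S$ and is smooth with index $0$, and

$$q^*\sim\frac{(k-1)\log\omega}{\log\log\omega}.$$

By Theorem 3 a), it fully rejects $(1-\eta)q^*$ outliers for every fixed $\eta\in(0,1)$. By Theorem 3 b), no continuous positive density rejects $(1+\eta)q^*$ of them, except when $\log\omega$ lies in a set of finite logarithmic measure.

Outliers that are spread over many orders of magnitude need no bound on their number. Take any smooth $f$ and the outliers $x_j=\omega^{2^j}$ for $j=1,\dots,q$. Definition 3 implies $\psi(t)=O(t^{\gamma'})$ for some $\gamma'<1$, so $W=O((\log\omega)^{\gamma'-1})$ uniformly in $q$. In the sum defining $\kappa$, the terms with $i<j$ are negative, and those with $i>j$ add up to $O(1/\omega)$. Thus $W+\kappa\to0$, and the outliers are fully rejected however fast $q$ grows.

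## 8 Conclusion

With the prior $1/\sigma$, distinct observations and densities in $\mathcal S$, a fixed group of $k$ observations keeps the posterior tight against any number of diverging outliers, provided that $\limsup(W+\kappa)<k-1$. For smooth tails this bound is sharp. For uniformly drawn outliers in $[\omega,2\omega]$, the best threshold is $(k-1)\log\omega/\log\log\omega$, in the sense of Theorem 3.

The thresholds are first-order asymptotics and grow slowly with $\omega$. The boundary case $\tau=1$ is not settled. Outside the setting of Theorem 2 b), the condition on $W+\kappa$ is shown to be sharp in the worst case, and we do not claim that it is necessary for each sequence. When $k$ grows, we prove only the bound of Theorem 4.

## 9 References

ANDRADE, J.A.A. and O'HAGAN, A. (2011) Bayesian robustness modelling of location and scale parameters, *Scandinavian Journal of Statistics*, **38**, 691-711.

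DAWID, A.P. (1973) Posterior expectations for large observations, *Biometrika*, **60**, 664-667.

DE FINETTI, B. (1961) The Bayesian approach to the rejection of outliers, *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 199-210.

DESGAGNÉ, A. (n.d.) *Full robustness to outliers in a Bayesian location-scale model*, manuscript, Université du Québec à Montréal.

DESGAGNÉ, A. (2013) Full robustness in Bayesian modelling of a scale parameter, *Bayesian Analysis*, **8**, 187-220.

DESGAGNÉ, A. (2015) Robustness to outliers in location-scale parameter model using log-regularly varying distributions, *The Annals of Statistics*, **43**, 1568-1595.

FERNÁNDEZ, C. and STEEL, M.F.J. (1999) Multivariate Student-t regression models: pitfalls and inference, *Biometrika*, **86**, 153-167.

GAGNON, P. (2025) Simple proof of robustness for Bayesian heavy-tailed linear regression models, arXiv:2501.06349.

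GAGNON, P., DESGAGNÉ, A. and BÉDARD, M. (2020) A new Bayesian approach to robustness against outliers in linear regression, *Bayesian Analysis*, **15**, 389-414.

GAGNON, P. and HAYASHI, Y. (2023) Theoretical properties of Bayesian Student-t linear regression, *Statistics and Probability Letters*, **193**; arXiv:2204.02299.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2022) Log-regularly varying scale mixture of normals for robust regression, *Computational Statistics & Data Analysis*, **173**, 107517.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2024) Posterior robustness with milder conditions: contamination models revisited, arXiv:2303.00281.

HAN, D., KOBAYASHI, G. and SUGASAWA, S. (2026) Robust Bayesian quantile regression: targeted and calibrated posterior inference, arXiv:2608.25186.

McCULLAGH, P. (1992) Conditional inference and Cauchy models, *Biometrika*, **79**, 247-259.

O'HAGAN, A. (1979) On outlier rejection phenomena in Bayes inference, *Journal of the Royal Statistical Society*, Ser. B, **41**, 358-367.
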